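# THE PRICE OF MIXED FACTORIZATIONS IN CUBIC REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Birgin and Martínez factorizes the Hessian once per iteration as $MDM^T$ and regularizes Newton's model with the separable term $\sigma\|M^Ts\|_3^3$. Its $O(\varepsilon^{-3/2})$ complexity estimate involves bounds on $M$ and $M^{-1}$. We show that no factorization that depends only on the Hessian makes this estimate independent of the dimension $n$. We consider exact arithmetic, Euclidean measures of stationarity and smoothness, a broad class of descent tests, and all the deterministic updates of $\sigma$ that the method allows. In this setting every such factorization needs $\Omega(n^{1/4}\varepsilon^{-3/2})$ iterations in the worst case, and the spectral factorization with a modified test attains this order. Scale-invariant triangular factorizations need $\Omega(n^{3/2}\varepsilon^{-3/2})$ iterations, however their $1\times1$ and $2\times2$ pivots are chosen. With rook pivoting and the original test, the worst case is $\beta^{9n/2}\varepsilon^{-3/2}$ up to a polynomial factor in $n$, where $\beta=(1+\sqrt{17})/2$. With Bunch-Kaufman partial pivoting, the method can converge to a non-stationary point of a function of four variables with Lipschitz-continuous Hessian.

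**Key words.** Unconstrained minimization, separable cubic regularization, symmetric indefinite factorizations, lower complexity bounds.

**AMS subject classifications.** 90C30, 90C60, 65K05, 65F05, 68Q25.

## 1. Introduction.

We consider the problem

$$\text{Minimize } f(x),\quad x\in\mathbb R^n,$$

where $f$ is bounded below and has a Lipschitz-continuous Hessian. Cubic regularization in the Euclidean norm finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations, with a constant that does not depend on $n$ [15]. This order is sharp for that method [5], for a large class of Newton-type methods [6], and, in high dimension, for all algorithms [4].

The Euclidean subproblem may require several factorizations. Martínez and Raydan [13] made the subproblem separable by regularizing each coordinate in a basis of eigenvectors; see also [7]. Birgin and Martínez [2] extended this idea to every *Mixed Factorization* $H=MDM^T$, where $M$ is nonsingular and $D$ is diagonal. In this way, one Bunch-Parlett-Kaufman factorization serves for a whole iteration. A trust-region method with the same feature is due to Gould and Nocedal [8].

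The $O(\varepsilon^{-3/2})$ estimate of [2] assumes uniform bounds on $\|M\|$ and $\|M^{-1}\|$, and its constant grows with them. Gratton and Toint [9] avoid norm-equivalence constants for a fixed regularization norm by measuring smoothness in that norm and stationarity in its dual. In [2], however, the norm is produced by the factorization and changes at every iteration. These upper bounds do not tell whether the loss is real, and the lower bounds in [4, 5, 6] contain no factor that grows with $n$.

In this paper we prove that the loss is real, and we measure it. The table gives the factor that multiplies $\varepsilon^{-3/2}$ in the worst-case number of iterations. Here $\beta=(1+\sqrt{17})/2$, so that $\beta^{3/2}\approx4.1$ and $\beta^{9/2}\approx68.9$.

| Factorization | Every admissible test | Modified test (6) | Test (5) of [2] |
|---|---|---|---|
| Any function of the Hessian | $\Omega(n^{1/4})$ | | |
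| Spectral | $\Omega(n^{1/4})$ | $\Theta(n^{1/4})$ | $\Theta(n^{3/2})$ |
| Triangular, any scale-invariant pivoting | $\Omega(n^{3/2})$ | | |
| Rook pivoting | $\Omega(\beta^{3n/2})$ | $\beta^{3n/2+O(\log n)}$ | $\beta^{9n/2+O(\log n)}$ |
| Partial pivoting, $n=4$ | may not converge to a stationary point | | |

Rook pivoting is the strategy of the Lapack subroutine `dsytrf_rk` used in [2]. All the results concern deterministic implementations in exact arithmetic that update $\sigma$ within the limits prescribed in [2]. Gradients and Lipschitz constants are measured in the Euclidean norm, and the unfavorable function may depend on the implementation.

All the lower bounds come from one mechanism. We arrange that every trial step is almost orthogonal to a fixed part of the gradient, which may be nearly all of it. The method then spends its iterations on a two-dimensional problem whose gradient may be far smaller than $\varepsilon$. Since the usual pivoting strategies ignore the scale of the matrix, an unfavorable $M$ can be imposed by an arbitrarily small Hessian.

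Several ingredients are classical. We use a resisting oracle [14] and interpolate its answers, in the spirit of the one-dimensional examples in [5, 6] and of Whitney's extension theorem [18]. Lemma 4.1 adapts the usual computation of the Banach-Mazur distance between $\ell_3^n$ and $\ell_2^n$ [17]. Triangular matrices with bounded entries and exponentially large inverses are well known [12], as is the unboundedness of the Bunch-Kaufman multipliers [1, 10]. For Gaussian elimination, Higham and Higham [11] gave matrices with linear growth under every pivot order; see [16] for recent results on growth. Our contribution is to turn distortion of the regularization norm into iteration counts, with matching upper bounds in the spectral and rook cases.

Section 2 states the algorithm and proves the upper bounds. Section 3 constructs the objective functions. Section 4 deals with arbitrary and spectral factorizations, and Section 5 with triangular ones. Section 6 contains final remarks.

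**Notation.** We write $g(x)=\nabla f(x)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms that it induces. The canonical vectors are $e_1,e_2,\dots$. Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component. For a nonsingular matrix $M$, we write $\|s\|_M=\|M^Ts\|_3$.

## 2. Factorization rules and the algorithm.

A *factorization rule* assigns to each symmetric $H\in\mathbb R^{n\times n}$ a nonsingular matrix $M=M(H)$ such that $H=MDM^T$ with $D$ diagonal. We make no assumption on its cost or continuity. The following is Algorithm 2.1 of [2], with exact Hessians and a generic required decrease $\rho$.

**Algorithm 2.1.** The data are $x^0\in\mathbb R^n$, $\kappa\ge2$, and $0<\sigma_{\min}\le\sigma_{\rm bles}$. Initially, $k=0$ and $\sigma_{\rm big}=\sigma_{\rm bles}$.

**Step 1.** Let $H_k=\nabla^2f(x^k)$, $M_k=M(H_k)$, and $\sigma\leftarrow0$.

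**Step 2.** Let $s$ be a solution to

$$\text{Minimize } g(x^k)^Ts+\tfrac12s^TH_ks+\sigma\|M_k^Ts\|_3^3. \tag{1}$$

If there is none, go to Step 4.

**Step 3.** Compute the required decrease $\rho$. If

$$f(x^k+s)\le f(x^k)-\rho, \tag{2}$$

set $s^k=s$, $x^{k+1}=x^k+s$, $\sigma_k=\sigma$, $\rho_k=\rho$, $\sigma_{\rm big}\leftarrow\max\{\sigma_{\rm big},\sigma\}$, and $k\leftarrow k+1$, and return to Step 1.

**Step 4.** Replace $\sigma$ with a number in

$$[\sigma_{\min},\sigma_{\rm big}]\ \text{ if }\sigma=0,\qquad [2\sigma,\kappa\sigma]\ \text{ if }\sigma>0, \tag{3}$$

and return to Step 2.

An *implementation* consists of a factorization rule and deterministic procedures for the choices in Steps 2, 3, and 4. These procedures may use $n$, $\varepsilon$, and everything computed before. Throughout the paper, the test (2) is admissible in the following sense.

**Assumption A1.** *There exists $c_{\rm test}>0$ such that, whenever $\sigma>0$ and $s\ne0$,*

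$$0<\rho\le c_{\rm test}\left(-g(x^k)^Ts-\tfrac12s^TH_ks+\|s\|^3\right). \tag{4}$$

The usual ratio test is admissible. Moreover, comparing $s$ with $0$ in (1) gives $-g(x^k)^Ts-\frac12s^TH_ks\ge\sigma\|M_k^Ts\|_3^3$. Hence, for $\alpha>0$, Assumption A1 holds with $c_{\rm test}$ independent of $n$ for the test of [2],

$$\rho=\alpha\|M_k^Ts\|_\infty^3, \tag{5}$$

and for the modified test

$$\rho=\alpha\|s\|^3+\tfrac{\sigma}{2}\|M_k^Ts\|_3^3. \tag{6}$$

Let $\mathcal F(\gamma)$ be the set of functions on $\mathbb R^n$ with $\gamma$-Lipschitz Hessian such that $f(x^0)-\inf f\le1$. By *parameters* we mean $\alpha$, $\kappa$, $\sigma_{\min}$, $\sigma_{\rm bles}$, and $c_{\rm test}$.

**Definition 2.1.** *An implementation needs $\Omega(\Gamma\varepsilon^{-3/2})$ iterations if, for every $\varepsilon\in(0,\varepsilon_0]$, there exists $f\in\mathcal F(\gamma)$ such that $\|g(x^k)\|>\varepsilon$ at every iterate with $k\le c\,\Gamma\varepsilon^{-3/2}$. Unless otherwise stated, the positive constants $\gamma$, $c$, and $\varepsilon_0$ depend only on the parameters.*

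We will use the closed-form solution of (1) given in [2, §3]. Let $H_k=M_kD_kM_k^T$, $y=M_k^Ts$, and $\underline g=M_k^{-1}g(x^k)$. For $\sigma>0$, the solutions are characterized by

$$\underline g_iy_i\le0,\qquad |y_i|=\frac{\sqrt{(D_k)_{ii}^2+12\sigma|\underline g_i|}-(D_k)_{ii}}{6\sigma},\qquad i=1,\dots,n. \tag{7}$$

The first result repeats the standard complexity argument [2, 15], keeping track of

$$a(M)=\min_{\|s\|=1}\|s\|_M\quad\text{and}\quad b(M)=\max_{\|s\|=1}\|s\|_M=\max_{\|z\|_{3/2}=1}\|Mz\|. \tag{8}$$

The last equality follows by duality.

**Proposition 2.1.** *Assume that $f\in\mathcal F(\gamma)$, $0<a\le1\le b$, and, for all $k$, $a(M_k)\ge a$ and $b(M_k)\le b$. Then, the number of iterations with $\|g(x^{k+1})\|>\varepsilon$ is at most*

$$C(b/a)^{3/2}\varepsilon^{-3/2}\ \text{ under (6)},\qquad Cn\,b^{3/2}a^{-9/2}\varepsilon^{-3/2}\ \text{ under (5)},$$

*where $C$ depends only on $\gamma$ and the parameters.*

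*Proof:* Every solution $s$ to (1) satisfies

$$f(x^k+s)\le f(x^k)-\sigma\|s\|_{M_k}^3+\tfrac\gamma6\|s\|^3,\qquad \|s\|\le\|s\|_{M_k}/a.$$

So, both tests hold if $\sigma\ge(2\alpha+\gamma/3)a^{-3}$. By (3) and induction, $\sigma_k\le Ca^{-3}$ for all $k$.

Let $y=M_k^Ts^k$ and $z_i=y_i|y_i|$. The optimality condition of (1) is $g(x^k)+H_ks^k=-3\sigma_kM_kz$. Since $\|z\|_{3/2}=\|y\|_3^2$, we obtain

$$\|g(x^{k+1})\|\le3\sigma_k\|M_kz\|+\tfrac\gamma2\|s^k\|^2\le3\sigma_kb\|y\|_3^2+\tfrac\gamma2\|s^k\|^2. \tag{9}$$

Suppose that $\|g(x^{k+1})\|>\varepsilon$. Then, $\|s^k\|^2\ge\varepsilon/\gamma$ or $\sigma_k\|y\|_3^2\ge\varepsilon/(6b)$. Under (6), the first case gives $\rho_k\ge\alpha(\varepsilon/\gamma)^{3/2}$, and the second gives $\rho_k\ge\frac12(\varepsilon/(6b))^{3/2}\sigma_k^{-1/2}$. In both cases, $\rho_k\ge(a\varepsilon/b)^{3/2}/C$.

Under (5), we deduce from (9) that $\varepsilon\le Cba^{-3}n^{2/3}\|y\|_\infty^2$. Thus, $\rho_k\ge a^{9/2}\varepsilon^{3/2}/(Cnb^{3/2})$. Both estimates now follow from $\sum_k\rho_k\le1$. □

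## 3. Building the objective function.

Given a factorization rule, we say that $(K,M)$ is a *persistent pair* if $M(\eta K)=M$ for all $\eta>0$ and the symmetric matrix $K$ either is null or has a negative eigenvalue. The pair $(0,M(0))$ is persistent for every rule.

The next lemma prescribes the gradients and the factors along a run. Projected onto a plane, the iterates climb a staircase, and the rejected trial points lie on the prolongations of its steps. The turns keep those points away from the later iterates. We write $i(k)=1$ if $k$ is even and $i(k)=2$ if $k$ is odd.

**Lemma 3.1.** *Fix an implementation. Let $N\in\mathbb N\cup\{\infty\}$, $A\ge1$, and $\bar g\in\mathbb R^n$, and let $\Pi\in\mathbb R^{2\times n}$ have orthonormal rows. For each integer $k$ with $0\le k\le N$, let a persistent pair $(K_k,M_k)$, vectors $g^k,d^k$, and numbers $\ell_k,\tau_k>0$ be given. Assume that*

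*(a) $\ell_k/2\le\ell_{k+1}\le\ell_k$, $\ \sum_k\ell_k<\infty$, and $\sigma_{\rm bles}\le\tau_k\le\tau_{k+1}$;*

*(b) $d^k$ minimizes $(g^k)^Ts+\tau_k\|M_k^Ts\|_3^3$;*

*(c) $\Pi d^k=\ell_ke_{i(k)}$, $\ \bar g^Td^k=0$, $\ \|d^k\|\le A\ell_k$, and $\|g^k-\bar g\|\le A\ell_k^2$.*

*Then, there exists a bounded function $f$, with bounded gradient and bounded $C$-Lipschitz Hessian, for which the iterates satisfy $g(x^k)=g^k$ for all $k\le N$. Moreover,*

$$\|s^k\|\le2A\ell_k,\qquad\|M_k^Ts^k\|_\infty\le2\|M_k^Td^k\|_\infty,\qquad\rho_k\le C\ell_k^3 \tag{10}$$

*for all $k<N$, and*

$$f(x^0)-\inf f\le\sum_{k<N}\rho_k+C\left(\ell_0^3+\|\bar g\|^{3/2}\right). \tag{11}$$

*The constant $C$ depends only on $A$, $\kappa$, and $c_{\rm test}$.*

*Proof:* We first simulate a run, and then find a function that reproduces it. All the constants in the proof depend only on $A$, $\kappa$, and $c_{\rm test}$. Define $r_k=\ell_k/(100\sqrt\kappa)$.

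*The trial steps.* Consider (1) with gradient $g^k$ and Hessian $\eta K_k$. By (b) and (c), $g^k\neq0$. Since the pair is persistent, the factor is $M_k$, and there is no solution for $\sigma=0$.

For $\sigma>0$, formula (7) shows that $y_i$ differs from its value for a null Hessian by at most $|(D_k)_{ii}|/(3\sigma)$, and $D_k$ is proportional to $\eta$. For a null Hessian and the factor $M_k$, the solution is $(\tau_k/\sigma)^{1/2}d^k$. Therefore, we may fix $H_k=\eta_kK_k$, with $\eta_k>0$ so small that $\|H_k\|\le\ell_k$ and, for all $\sigma\ge\sigma_{\min}$, every solution has the form

$$s=(\tau_k/\sigma)^{1/2}d^k+\xi,\quad \|\xi\|\le r_k,\quad|\bar g^T\xi|\le2^{-k-1}\ell_k^3,\quad\|M_k^T\xi\|_\infty\le\|M_k^Td^k\|_\infty. \tag{12}$$

Note that $\bar g^Ts=\bar g^T\xi$.

*The simulated run.* Let $f_0=0$. At $x^k$, we report the value $f_k$, the gradient $g^k$, and the Hessian $H_k$. At a trial point with $\sigma<\tau_k$, we report the value $f_k$. This point is rejected because $\rho>0$. At the first trial point with $\sigma\ge\tau_k$, we report the value $f_{k+1}=f_k-\rho$, so this point is accepted.

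We claim that

$$\tau_k\le\sigma_k\le\kappa\tau_k. \tag{13}$$

If this holds for the previous iterations, then $\sigma_{\rm big}\le\kappa\tau_k$ by (a), and so the first positive $\sigma$ of iteration $k$ is at most $\kappa\tau_k$. Each later value is at most $\kappa$ times a number smaller than $\tau_k$. This proves (13).

The first two inequalities in (10) follow from (12) and (13). Furthermore,

$$|(g^k)^Ts^k|\le|\bar g^Ts^k|+\|g^k-\bar g\|\|s^k\|\le(1+2A^2)\ell_k^3 .$$

Since $\|H_k\|\le\ell_k$, the third inequality follows from (4).

*Position of the points.* Let $X_k$ consist of $x^k$ and the points rejected at iteration $k$. If $N$ is finite, let $X_N=\{x^N\}$. By (12), a trial point $x$ of iteration $k$ satisfies

$$\|\Pi(x-x^k)-te_{i(k)}\|\le r_k,\qquad t=\ell_k(\tau_k/\sigma)^{1/2}. \tag{14}$$

We assign $t=0$ to $x^k$. The accepted point has $t\ge100r_k$, by (13), and consecutive trial values of $t$ have ratio at least $\sqrt2$, by (3). So, any two values of $t$ in iteration $k$ differ by at least $41r_k$.

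By (14) and $r_k/2\le r_{k+1}\le r_k$, two consecutive iterations give

$$\Pi x^{k+2}\ge\Pi x^k+48r_k, \tag{15}$$

whereas a single trial step of an iteration $j\ge k$ reduces each component of $\Pi x$ by at most $r_k$. A point $x'\in X_m$ with $m\ge k$ is reached from $x^k$ through pairs of iterations and at most two single steps. Hence,

$$\Pi x'\ge\Pi x^k-2r_k\ \text{ if }m\ge k,\qquad\Pi x'\ge\Pi x^k+46r_k\ \text{ if }m\ge k+2. \tag{16}$$

Now let $x\in X_k$, and let $x'\in X_m$, $m\ge k$, be another point of the run.

- If $m=k$, the components $i(k)$ of $\Pi x$ and $\Pi x'$ differ by at least $39r_k$.
- If $m=k+1$, the same estimate holds for $x$ and $x^{k+1}$. The component $i(k)$ of $\Pi(x'-x^{k+1})$ has modulus at most $r_k$, so the difference is at least $38r_k$.
- If $m\ge k+2$, then (14) and (16) give

$$[\Pi(x'-x)]_{i(k+1)}\ge45r_k. \tag{17}$$

Consequently, the closed balls of radius $r_k$ centered at the points of $X_k$, $k=0,1,\dots$, are pairwise disjoint.

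*An approximate interpolant.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-4]$ and equals $1$ on $[-3,\infty)$. For $1\le j\le N$, define

$$\psi_j(x)=\chi\left(\frac{[\Pi(x-x^j)]_1}{r_j}\right)\chi\left(\frac{[\Pi(x-x^j)]_2}{r_j}\right).$$

This function vanishes outside the closed set $Q_j=\{x:\Pi x\ge\Pi x^j-4r_j\}$ and equals $1$ on the open set $U_j=\{x:\Pi x>\Pi x^j-3r_j\}$. By (15), $Q_{j+2}\subset U_j\subset Q_j$. Thus, each point belongs to at most two of the sets $Q_j\setminus U_j$, and the derivatives of $\psi_j$ vanish outside $Q_j\setminus U_j$.

Let $F_k=f_k-\bar g^T(x^k-x^0)$. Then, $F_0=0$ and

$$|F_{k+1}-F_k|\le\rho_k+2^{-k-1}\ell_k^3\le C\ell_k^3. \tag{18}$$

Fix a smooth function $h:\mathbb R\to[-3,3]$ with compact support such that $h(t)=t$ on $[-2,2]$. With $R=\ell_0^3+\|\bar g\|^{3/2}$, define

$$\Phi(x)=R\,h\left(\frac{\bar g^T(x-x^0)}{R}\right)+\sum_{1\le j\le N}(F_j-F_{j-1})\psi_j(x).$$

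The third derivative of the first term is bounded by $C\|\bar g\|^3/R^2\le C$. By (18) and (a), the derivative of order $p\le3$ of the $j$-th term of the sum is bounded by $C\ell_j^{3-p}$. At each point, at most two terms of the sum have non-null derivatives. So, the third derivatives of all the partial sums are bounded by $C$.

Let $x\in X_k$. By (16), $x\in U_j$ for $j\le k$. By (17), $x\notin Q_j$ for $j\ge k+2$. By (12), $|\bar g^T(x-x^0)|\le\ell_0^3\le R$. Therefore, the value and the first two derivatives of $\Phi$ at $x$ are those of

$$f_k+\bar g^T(\,\cdot-x^k)+(F_{k+1}-F_k)\psi_{k+1},$$

where the last term is absent if $k=N$. It follows that

$$|\Phi(x)-f_k|\le C\ell_k^3,\quad\|\nabla\Phi(x)-g^k\|\le C\ell_k^2,\quad\|\nabla^2\Phi(x)-H_k\|\le C\ell_k. \tag{19}$$

*The correction.* For $x\in X_k$, let $q_x$ be the quadratic polynomial such that $\Phi+q_x$ has value $f_k$, gradient $g^k$, and Hessian $H_k$ at $x$. Fix a smooth function $\omega$ that equals $1$ on $(-\infty,1/2]$ and vanishes on $[1,\infty)$, and define

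$$f(z)=\Phi(z)+\sum_k\sum_{x\in X_k}\omega\left(\|z-x\|^2/r_k^2\right)q_x(z).$$

The new terms have disjoint supports. By (19), their derivatives of order $p\le3$ are bounded by $C\ell_k^{3-p}$ in operator norm, independently of $n$.

If $N=\infty$, the series that define $\Phi$ and $f$ converge uniformly together with their first two derivatives, because $\sum_k\ell_k<\infty$. The Hessians of the partial sums are $C$-Lipschitz, and so is their limit. In all cases, $f$ has the stated smoothness and boundedness, and (11) follows from (18), $0\le\psi_j\le1$, and $f(x^0)=0$.

Finally, $f$ agrees with every answer given in the simulation. Since the implementation is deterministic, its run on $f$ is the simulated one. □

## 4. Complexity for arbitrary factorizations.

The staircase requires two directions in which $\|\cdot\|_M$ is small. Given $M$, fix a unit vector $w_1$ such that $\|w_1\|_M=a(M)$, and define

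$$a'(M)=\min\{\|s\|_M:\ \|s\|=1,\ w_1^Ts=0\}.$$

Proposition 4.1 is a converse of the first estimate of Proposition 2.1, with $a'$ in the place of $a$.

**Proposition 4.1.** *Assume that the factorization rule has a persistent pair $(K,M)$ with $a'(M)\le a_0$ and $b(M)\ge2a'(M)$. Then, the implementation needs*

$$\Omega\left((b(M)/a'(M))^{3/2}\varepsilon^{-3/2}\right)$$

*iterations, with constants that depend only on $a_0$ and the parameters.*

*Proof:* Write $a'=a'(M)$ and $b=b(M)$, and let $w_2$ attain the minimum that defines $a'$. Let $\Pi$ have rows $w_1^T$ and $w_2^T$, and let $P=I-\Pi^T\Pi$.

Consider $s=t_1w_1+t_2w_2+Ps$. We have $\|t_1w_1\|_M\le a(M)\|s\|\le\|s\|_M$. Hence,

$$a'\|s-t_1w_1\|\le\|s-t_1w_1\|_M\le2\|s\|_M.$$

In particular, $\|t_2w_2\|_M=a'|t_2|\le2\|s\|_M$, and so

$$\|Ps\|\le2\|s\|_M/a',\qquad\|Ps\|_M\le4\|s\|_M. \tag{20}$$

By (8), there is a unit vector $\zeta=Mv/b$ with $\|v\|_{3/2}=1$. By Hölder's inequality,

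$$|\zeta^Ts|\le\|s\|_M/b\quad\text{for all }s. \tag{21}$$

Let $z=P\zeta$. Since $|\zeta^Tw_j|\le a'/b\le1/2$ for $j=1,2$, we have $1/2\le\|z\|^2\le1$. Define

$$c_0=\sigma_{\rm bles}a_0^3,\qquad\tau=\frac{c_0}{(a')^3}\ge\sigma_{\rm bles},\qquad\ell^2=\frac{8\varepsilon a'}{c_0b}.$$

By (20) and (21), for all $s$,

$$|2\varepsilon z^Ts|=2\varepsilon|\zeta^TPs|\le c_0\ell^2\|s\|_M/a'. \tag{22}$$

For $i=1,2$, let $d_i$ be the solution to

$$\text{Minimize } 2\varepsilon z^Ts+\tau\|s\|_M^3\ \text{ subject to }\ \Pi s=\ell e_i.$$

The feasible point $\ell w_i$ has objective value at most $c_0\ell^3$. By (22), the number $t=\|d_i\|_M/(a'\ell)$ satisfies $t^3-t\le1$. Thus, using (20),

$$\|d_i\|_M\le2a'\ell,\qquad\|d_i\|\le5\ell.$$

Let $g_i$ be minus the gradient of $\tau\|\cdot\|_M^3$ at $d_i$. By convexity, $d_i$ minimizes $g_i^Ts+\tau\|s\|_M^3$ on $\mathbb R^n$. By the Lagrange conditions, $g_i=2\varepsilon z+\lambda_{i1}w_1+\lambda_{i2}w_2$. Therefore, $\|g_i\|\ge2\varepsilon\|z\|>\varepsilon$ and

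$$|\lambda_{ij}|=|g_i^Tw_j|\le3\tau\|d_i\|_M^2\|w_j\|_M\le12c_0\ell^2.$$

Define

$$\bar g=2\varepsilon z-\sum_{j=1}^2\frac{2\varepsilon z^Td_j}{\ell}\,w_j.$$

Then, $\bar g^Td_1=\bar g^Td_2=0$. By (22), the coefficients in the sum have modulus at most $2c_0\ell^2$. So, $\|g_i-\bar g\|\le20c_0\ell^2$ and, since $c_0\ell^2\le4\varepsilon$, also $\|\bar g\|\le14\varepsilon$.

We apply Lemma 3.1 with a finite $N$, the pair $(K,M)$, $\ell_k=\ell$, $\tau_k=\tau$, $g^k=g_{i(k)}$, and $d^k=d_{i(k)}$. By (10) and (11),

$$f(x^0)-\inf f\le C(N\ell^3+\varepsilon^{3/2}).$$

This is at most $1$ if $C\varepsilon^{3/2}\le1/2$ and $N=\lfloor1/(2C\ell^3)\rfloor$. The thesis follows from the definition of $\ell$. □

The next lemma shows that no matrix avoids a large ratio $b/a'$.

**Lemma 4.1.** *If $M$ is nonsingular of order $n\ge2$, then $b(M)\ge\lfloor n/2\rfloor^{1/6}a'(M)$.*

*Proof:* Let $m=\lfloor n/2\rfloor$. For $j=1,\dots,m$, choose $y^j$ supported on $\{2j-1,2j\}$, orthogonal to $M^{-1}w_1$, and such that $\|y^j\|_3=1$. The vectors $u^j=M^{-T}y^j$ are orthogonal to $w_1$, and $\|u^j\|\ge1/b(M)$.

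The mean of $\|\sum_j\pm u^j\|^2$ over all the choices of signs is $\sum_j\|u^j\|^2$. So, some $u=\sum_j\pm u^j$ has $\|u\|\ge m^{1/2}/b(M)$. Since the supports of the vectors $y^j$ are disjoint, $\|u\|_M=m^{1/3}$. Hence, $a'(M)\le m^{-1/6}b(M)$. □

We can now prove the lower bound for arbitrary factorizations.

**Theorem 4.1.** *Let $n\ge128$. Every implementation of Algorithm 2.1, with any factorization rule and any admissible test, needs $\Omega(n^{1/4}\varepsilon^{-3/2})$ iterations.*

*Proof:* Let $M=M(0)$. If $a'(M)\le1$, the thesis follows from Lemma 4.1 and Proposition 4.1.

Otherwise, $b=b(M)\ge\lfloor n/2\rfloor^{1/6}$. Take $\zeta$ as in (21) and $h$ as in the proof of Lemma 3.1, and define

$$f(x)=\tfrac13h\left(6\varepsilon\zeta^T(x-x^0)\right).$$

For $\varepsilon\le1$, this function belongs to $\mathcal F(\gamma)$ with an absolute constant $\gamma$. As long as $|2\varepsilon\zeta^T(x^k-x^0)|\le1/3$, the gradient is $2\varepsilon\zeta$, the Hessian is null, and $\sigma_k\ge\sigma_{\min}$. Then,

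$$\sigma_{\min}\|s^k\|_M^3\le|2\varepsilon\zeta^Ts^k|\le2\varepsilon\|s^k\|_M/b,$$

which gives $|2\varepsilon\zeta^Ts^k|\le(2\varepsilon/b)^{3/2}\sigma_{\min}^{-1/2}$. So, $\|g(x^k)\|=2\varepsilon$ at every iterate with $k\le\frac13\sigma_{\min}^{1/2}(b/(2\varepsilon))^{3/2}$. □

The null Hessian is used here because it gives a persistent pair for every rule. Any other persistent pair with $a'(M)\le1$ gives the same bound.

The following theorem shows that Theorem 4.1 is sharp, and that the test (5) prevents the spectral factorization from attaining it.

**Theorem 4.2.** *Assume that $n\ge128$ and that $M(H)$ is orthonormal for all $H$. Let $\Gamma=n^{1/4}$ under the test (6) and $\Gamma=n^{3/2}$ under the test (5). Then, the implementation needs $\Omega(\Gamma\varepsilon^{-3/2})$ iterations. Conversely, for every $f\in\mathcal F(\gamma)$, at most $C\Gamma\varepsilon^{-3/2}$ iterations have $\|g(x^{k+1})\|>\varepsilon$, where $C$ depends only on $\gamma$ and the parameters.*

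*Proof:* We have $a(M_k)=n^{-1/6}$ and $b(M_k)=1$. For (6), the thesis follows from Theorem 4.1 and Proposition 2.1.

Consider (5). By the proof of Proposition 2.1, $\sigma_k\le C\sqrt n$. So, the first inequality in (9) gives

$$\|g(x^{k+1})\|\le(3\sigma_k\sqrt n+\gamma n/2)\|y\|_\infty^2\le Cn\|y\|_\infty^2.$$

Thus, $\rho_k\ge(\varepsilon/n)^{3/2}/C$ whenever $\|g(x^{k+1})\|>\varepsilon$, and the upper bound follows.

For the lower bound, let $M=M(0)$ and $m=\lfloor n/2\rfloor$. Choose two disjoint sets of $m$ columns of $M$, and let $u_1,u_2$ be their sums divided by $\sqrt m$. Let $\Pi$ have rows $u_1^T,u_2^T$, and take

$$\bar g=0,\quad g^k=-2\varepsilon u_{i(k)},\quad\tau_k=\sigma_{\rm bles}\sqrt m,\quad\ell_k^2=\frac{2\varepsilon}{3\sigma_{\rm bles}},\quad d^k=\ell_ku_{i(k)}.$$

By (7), Lemma 3.1 applies with the pair $(0,M)$ and any finite $N$. By (10), $\rho_k\le8\alpha\ell_k^3m^{-3/2}$. So, for small $\varepsilon$, (11) allows us to take $N$ of order $n^{3/2}\varepsilon^{-3/2}$. □

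## 5. Complexity and convergence for triangular factorizations.

We say that a rule is *triangular* if $M(\eta H)=M(H)$ for all $\eta>0$ and

$$M(H)=PLB,$$

where $P$ is a permutation, $B$ is block diagonal with blocks of order $1$ or $2$ and $\|B\|\le1$, and $L$ is lower triangular with identity blocks in the corresponding diagonal positions. In [2], the blocks of $B$ are orthonormal. Our definition also allows the columns to be rescaled.

The first theorem separates every triangular rule from the spectral factorization with the test (6), whatever the effort spent in the search for pivots.

**Theorem 5.1.** *Let $n\ge14$. Every implementation with a triangular rule and an admissible test needs $\Omega(n^{3/2}\varepsilon^{-3/2})$ iterations.*

*Proof:* Let $m=\lfloor n/2\rfloor$, $p=\lfloor n/4\rfloor$, and $\theta=p+1/2$. Denote by $\mathbf 1$ a vector of ones, and define

$$G=I-\mathbf 1\mathbf 1^T/\theta\in\mathbb R^{m\times m}.$$

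Let $K=\operatorname{diag}(G,G)$, completed with a diagonal entry $1$ if $n$ is odd. Since $m>\theta$, the matrix $K$ has a negative eigenvalue. So, $(K,M)$ is a persistent pair, where $M=M(K)=PLB$.

Let $S$ be the set of indices eliminated after some number of pivots, and let $T$ be its complement. Since $\theta$ is not an integer, $K_{SS}$ is nonsingular. The matrix $W=K_{SS}^{-1}K_{ST}$ does not couple different diagonal blocks of $K$. If $J$ is the index set of a copy of $G$ and $|S\cap J|=q$, the corresponding block of $W$ is

$$-\mathbf 1\mathbf 1^T/(\theta-q). \tag{23}$$

In particular, all the entries of $W$ have modulus at most $2$.

Order the rows according to the pivots, and partition $M$ and $L$ according to $S$ and $T$. Then, $M_{12}=0$, and $K=MDM^T$ gives

$$W^T=M_{21}M_{11}^{-1}=L_{21}L_{11}^{-1}.$$

The last block columns of $W^T$ and $L_{21}$ coincide. Letting $S$ vary, we see that all the entries of $L$ have modulus at most $2$. Hence, $b=b(M)\le\|M\|\le2n$.

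Given a vector $v$ indexed by $T$, let $u=(-Wv,v)$. Then, $M^Tu=(0,M_{22}^Tv)$, whereas $M^T(0,v)=(M_{21}^Tv,M_{22}^Tv)$. Therefore,

$$\|u\|_M\le\|(0,v)\|_M\le b\|v\|. \tag{24}$$

Fix a copy of $G$, with index set $J$. As each pivot eliminates at most two indices, we can choose $S$ such that $q=|S\cap J|\in\{p,p+1\}$. The entries of (23) are then all equal to $2$ or all equal to $-2$. Let $v$ be the indicator vector of $J\setminus S$. The vector $u$ is supported on $J$, and

$$\frac{\|u\|}{\|v\|}\ge2\sqrt{q(m-q)}\ge2(p-1)\ge\frac n4.$$

By (24), $\|u\|_M\le(4b/n)\|u\|$.

The two copies of $G$ give two orthogonal vectors with this property. On the plane that they span, $\|s\|_M\le(6b/n)\|s\|$. This plane contains a unit vector orthogonal to $w_1$, so $a'(M)\le6b/n\le12$. Since $b/a'(M)\ge n/6>2$, Proposition 4.1 applies with $a_0=12$. □

Practical pivoting strategies can be much worse. We say that a rule has *threshold* $u\in(0,1]$ if it has the following property. Suppose that, along the elimination of $H$ in the natural order, each pivot is non-null and its modulus is at least $u$ times that of every other entry in its column of the reduced matrix. Then, the rule returns the unit lower-triangular factor of this elimination.

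Both the partial pivoting of Bunch and Kaufman [3] and the rook pivoting of [1], in their lower-triangular forms, have threshold

$$u_0=(1+\sqrt{17})/8.$$

For rook pivoting, moreover, the multipliers have modulus at most $1/u_0$ under a $1\times1$ pivot and at most $1/(1-u_0)$ under a $2\times2$ pivot. See [1] and [10, Chapter 11].

**Theorem 5.2.** *Assume that $n\ge4$ and that the rule has threshold $u$. Let $\beta=1+1/u$. Then, the implementation needs $\Omega(\beta^{3n/2}\varepsilon^{-3/2})$ iterations under any admissible test, and $\Omega(\beta^{9n/2}\varepsilon^{-3/2})$ iterations under the test (5). The constants depend only on $u$ and the parameters.*

*For rook pivoting with orthonormal $B$, we have $\beta=(1+\sqrt{17})/2$, and both exponents are sharp. Namely, for every $f\in\mathcal F(\gamma)$, the number of iterations with $\|g(x^{k+1})\|>\varepsilon$ is at most*

$$Cn^{5/2}\beta^{3n/2}\varepsilon^{-3/2}\ \text{ under (6)},\qquad Cn^{11/2}\beta^{9n/2}\varepsilon^{-3/2}\ \text{ under (5)},$$

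*where $C$ depends only on $\gamma$ and the parameters.*

*Proof:* Let $\mu=1/u\ge1$. For $i=1,2$, let $L_i$ be unit lower triangular, with entry $-\mu$ in each position $(p,q)$ such that $p>q$ and $p,q\in\{i,3,4,\dots,n\}$. Its other off-diagonal entries are null. Let $K_i=-L_iL_i^T$. The elimination of $\eta K_i$ in the natural order has pivots $-\eta$ and the multipliers of $L_i$. So, $(K_i,L_i)$ is a persistent pair.

The vector $v=L_i^{-1}e_i$ has components

$$v_i=1,\qquad v_{3-i}=0,\qquad v_p=\mu\beta^{p-3}\quad(p\ge3).$$

The following quantities do not depend on $i$:

$$\delta=\frac{2\varepsilon}{v_n},\qquad V=\sum_{p<n}v_p^{3/2},\qquad\tau=\sigma_{\rm bles}V^2\ge\sigma_{\rm bles},\qquad\ell^2=\frac{\delta}{3\sigma_{\rm bles}}.$$

Take $\bar g=2\varepsilon e_n$ and $g_i=\bar g-\delta e_i$. Then,

$$L_i^{-1}g_i=-\delta(v_1,\dots,v_{n-1},0)^T.$$

By (7), the minimizer of $g_i^Ts+\tau\|L_i^Ts\|_3^3$ is $d_i=L_i^{-T}y$, where

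$$y=\frac\ell V\left(\sqrt{v_1},\dots,\sqrt{v_{n-1}},0\right)^T.$$

Its components are $[d_i]_j=(L_i^{-1}e_j)^Ty$. Hence,

$$[d_i]_i=\ell,\qquad[d_i]_{3-i}=0,\qquad[d_i]_n=0.$$

For $j\ge3$, the vector $L_i^{-1}e_j$ has entry $1$ in position $j$ and entry $\mu\beta^{p-j-1}$ in each position $p>j$. Thus, $0\le L_i^{-1}e_j\le\beta^{3-j}v$ and $0\le[d_i]_j\le\beta^{3-j}\ell$. Since $\beta\ge2$, we obtain $\|d_i\|\le2\ell$. Finally, $V\ge v_{n-1}^{3/2}$ gives $\|y\|_\infty\le\ell/v_{n-1}$.

So, Lemma 3.1 applies with $\Pi x=(x_1,x_2)^T$, any finite $N$, constant $\ell$ and $\tau$, and the data of index $i(k)$ at iteration $k$. By (10),

$$\rho_k\le C\ell^3\le C\beta^{-3n/2}\varepsilon^{3/2}$$

under any admissible test, and

$$\rho_k\le8\alpha(\ell/v_{n-1})^3\le C\beta^{-9n/2}\varepsilon^{3/2}$$

under (5). The last term of (11) is at most $C\varepsilon^{3/2}$, and $[g(x^k)]_n=2\varepsilon$ for all $k\le N$. Both lower bounds follow.

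For rook pivoting, $L^{-1}$ is a product of elementary block eliminations, one for each pivot. The $\infty$-norm of such a factor is at most $1+1/u_0=\beta$ for a $1\times1$ pivot, and at most $1+2/(1-u_0)=\beta^2$ for a $2\times2$ pivot. Thus, $\|L^{-1}\|_\infty\le\beta^n$ and $\|M_k^{-1}\|\le\sqrt n\,\beta^n$. Moreover, the entries of $L$ have modulus smaller than $3$. Consequently,

$$a(M_k)\ge n^{-2/3}\beta^{-n},\qquad b(M_k)\le3n,$$

and the upper bounds follow from Proposition 2.1. □

Since $[g(x^k)]_n=2\varepsilon$, the lower bounds of Theorem 5.2 also hold for the stopping criterion $\|g(x^k)\|_\infty\le\varepsilon$ used in [2]. For each fixed $q$, they exceed $\varepsilon^{-q}$ in dimension $n=O(\log(1/\varepsilon))$.

We finish with partial pivoting [3]. In a reduced matrix $(h_{pq})$, let $\omega_1$ be the largest off-diagonal modulus in the first column, attained in row $r$. Let $\omega_r$ be the largest off-diagonal modulus in column $r$. This strategy takes $h_{11}$ as a $1\times1$ pivot, without interchanges, if

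$$|h_{11}|\ge u_0\omega_1\quad\text{or}\quad|h_{11}|\,\omega_r\ge u_0\omega_1^2. \tag{25}$$

The second alternative allows unbounded multipliers, and this suffices to destroy global convergence.

**Theorem 5.3.** *Consider any implementation with Bunch-Kaufman partial pivoting and an admissible test. There exists a bounded function $f:\mathbb R^4\to\mathbb R$, with Lipschitz-continuous gradient and Hessian, for which $\|g(x^k)\|\ge1$ for all $k$ and the iterates converge to a point $x^*$ with $g(x^*)=e_4$.*

*Proof:* For $\theta\in(0,1]$ and $i\in\{1,2\}$, define

$$L=I-\theta^{-1}e_3e_i^T-e_4e_3^T.$$

Let $K=LDL^T$, where $D$ is diagonal, $D_{ii}=-\theta^2$, and the other diagonal entries are equal to $1$. The index $3-i$ is decoupled, and the submatrix of $K$ with indices $i,3,4$ is

$$\begin{pmatrix}-\theta^2&\theta&0\\ \theta&0&-1\\0&-1&2\end{pmatrix}.$$

The pivot $-\theta^2$ satisfies the second condition in (25), with $\omega_1=\theta$ and $\omega_r=1$. After the first two pivots, the reduced matrix has rows $(1,-1)$ and $(-1,2)$, and the first condition holds. Both conditions are invariant under scaling. So, $(K,L)$ is a persistent pair.

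Take $\bar g=e_4$ and $g=e_4-\theta e_i$. We have $L^{-1}e_i=e_i+\theta^{-1}(e_3+e_4)$, and hence $L^{-1}g=-\theta e_i-e_3$. By (7), the minimizer of $g^Ts+\tau\|L^Ts\|_3^3$ is

$$d=\frac{1}{\sqrt{3\tau}}\left((\sqrt\theta+\theta^{-1})e_i+e_3\right).$$

If $\tau=(1+\theta^{-3/2})^2/3$ and $\ell=\sqrt\theta$, then

$$[d]_i=\ell,\qquad[d]_{3-i}=0,\qquad\bar g^Td=0,\qquad\|d\|\le2\ell,\qquad\|g-\bar g\|=\ell^2.$$

At iteration $k$, we use these data with $i=i(k)$ and $\theta=\theta_k=4^{-k}\theta_0$, where $\theta_0\in(0,1]$ is so small that $\tau_0\ge\sigma_{\rm bles}$. Then, $\ell_{k+1}=\ell_k/2$ and $\tau_k$ increases. So, Lemma 3.1 applies with $N=\infty$, $A=2$, and $\Pi x=(x_1,x_2)^T$.

By (10), $\sum_k\|s^k\|<\infty$, and the iterates converge to some $x^*$. Since $g(x^k)=e_4-\theta_ke_{i(k)}$, we conclude that $\|g(x^k)\|\ge1$ and $g(x^*)=e_4$. □

Theorem 5.3 does not contradict the convergence theorems of [2], which assume that $M_k$ and $M_k^{-1}$ are bounded. It shows that this assumption cannot be removed, even with exact and Lipschitz-continuous Hessians.

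## 6. Conclusions.

We studied how far the constant in the $O(\varepsilon^{-3/2})$ estimate of [2] can be improved. Within Algorithm 2.1, the best possible dependence on the dimension is $n^{1/4}$, and the spectral factorization with the test (6) achieves it. Triangular rules lose a factor of order at least $n^{3/2}$. For rook pivoting the loss is exponential, and replacing (5) with (6) divides the exponent by three at a cost of $O(n)$ operations per trial point. For partial pivoting, there is no complexity bound on $\mathcal F(\gamma)$ in terms of $n$, $\varepsilon$, and smoothness that could rest on bounded factors, and convergence to stationarity may fail altogether.

These are worst-case results. The functions are adapted to the implementation, and their Hessians are very small or null at the iterates. So, they are compatible with the good computer times reported in [2].

Our proofs do not cover factorizations that depend on the gradient or on previous iterations, randomized choices, or searches over $\sigma$ that violate (3), such as exact minimization along the path of solutions to (1). A dimension-free variant with an admissible test and fixed parameters would have to leave the framework of Section 2, for example in one of these ways. We also do not claim that the exponent $3/2$ of $n$ in Theorem 5.1 is sharp.
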